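\documentclass[11pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\muhat}{\widehat{\mu}_N}

\begin{document}

\begin{center}
{\bf\LARGE Function-Specific Concentration for Markov Chains\\[4pt]
Without Thinning}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The average of a bounded function along a Markov chain concentrates at
a rate set by the mixing time of that function alone. This is the
master Hoeffding bound of Rabinovich, Ramdas, Jordan and Wainwright,
who prove it by thinning the chain into subsequences, applying a
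martingale bound to each, and recombining them with Jensen's
inequality. We give a proof that needs none of these steps, and does
not use Hoeffding's lemma. It shows that the expectation of a single
exponential never increases, using only $1-e^{-x}\le x$ and
$x(1-x)\le 1/4$. The argument covers every sample size and gives twice
the original exponent. We also settle the role of the initial
distribution. The original proof uses a stronger starting condition
than the one printed in the theorem, and a three-state example shows
that the printed condition is insufficient for very short runs. On the
other hand, whenever the original bound is at most $1/e$, it holds
with no starting condition at all.
\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) computation reports the average of a
function along a finite trajectory, and its user needs to know how far
that average can be from the stationary mean. Classical guarantees are
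phrased in terms of a spectral gap or a total variation mixing time.
Both are determined by the slowest features of the chain, which may
have little to do with the function being averaged.

Rabinovich, Ramdas, Jordan and Wainwright~\cite{RRJW} addressed this
mismatch by attaching a mixing time to each function. Their main
theorem is a Hoeffding inequality in which this is the only mixing
parameter. Their spectral tail bounds, confidence intervals and
sequential tests are all derived from it.

The purpose of this paper is to give a simpler proof of that theorem.
The idea is that the exponential to which Markov's inequality is
applied moves slowly: the samples from the most recent mixing time
affect it only by a factor close to one. Weighting by this exponential
therefore barely changes the mean of the newest sample, and so samples
can be added one at a time.

\subsection{Preliminaries}

Let $X_0,X_1,\ldots$ be a Markov chain on $[d]=\{1,\ldots,d\}$ with
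transition matrix $P$ and stationary distribution $\pi$, and let
$\pi_n$ be the law of $X_n$. In~\cite{RRJW} the chain is irreducible,
aperiodic and reversible; we need only that the mixing time defined
below is finite. For a function $f\colon[d]\to[0,1]$, write
\[
\mu:=\E_\pi[f]
\qquad\text{and}\qquad
\muhat:=\frac1N\sum_{n=1}^N f(X_n).
\]

\begin{defn}[$f$-discrepancy and $f$-mixing time~\cite{RRJW}]
For distributions $p,q$ on $[d]$ and a tolerance $\delta>0$, set
\[
d_f(p,q):=\big|\E_p[f]-\E_q[f]\big|,
\qquad
T_f(\delta):=\min\Big\{n\ge1 \;\Big|\;
\max_{i\in[d]}\big|(P^nf)(i)-\mu\big|\le\delta\Big\}.
\]
\end{defn}

\noindent Throughout, $\epsilon>0$ is the deviation of interest and
$\tau:=T_f(\epsilon/2)$.

\subsection{Related work}

Theorem~1 of~\cite{RRJW} asserts that
\begin{equation}
\label{eq:original}
\P\big[\muhat\ge\mu+\epsilon\big]\le
\exp\Big\{-\frac{\epsilon^2N}{8\tau}\Big\}
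\end{equation}
when $d_f(\pi_0,\pi)\le\epsilon/2$ and $N\ge\tau$.\footnote{All
references to statements and proofs in~\cite{RRJW} are to the arXiv
version.} The proof there splits the trajectory into $\tau$
subsequences of length $N/\tau$, one for each residue class modulo
$\tau$. It writes each subsequence as martingale differences plus a
bias, bounds the moment generating function (MGF) of the differences
by Hoeffding's lemma, merges the $\tau$ estimates by Jensen's
inequality, and ends with Markov's inequality.

This splitting method goes back to
Hoeffding~\cite[Section~5]{Hoeffding}; see also Janson~\cite{Janson04}.
Chung et al.~\cite{CLLM} use it for bounds in terms of the total
variation mixing time, and the recent product-moment proof of such
bounds by Saks, Srinivasan and Valieva~\cite{SSV} builds on their
approach. Closest to the present setting, Ab\'el\`es, Clerico and
Neu~\cite{ACN} prove a version of~\eqref{eq:original} for stationary
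processes under a one-sided condition on lagged conditional means,
again by splitting. Short proofs are also known for Hoeffding bounds
based on the spectral gap~\cite{Kachaiev,Rao}. Those bounds do not
give~\eqref{eq:original}, since the gap can be arbitrarily small while
$\tau=1$~\cite[Section~2.4]{RRJW}.

Our argument borrows two familiar ideas. Deleting from an exponential
the terms that interact with a given summand is a step in Janson's
proof of his lower tail inequality~\cite{Janson90}, and a similar
deletion is standard in Stein's method for local dependence. Comparing
a slowly moving quantity with its value one mixing time earlier is
common in stochastic approximation with Markovian
noise~\cite{DAJJ,SY}. Our contribution is to combine these ideas into
a one-step proof of~\eqref{eq:original}, which we have not seen
elsewhere.

\subsection{Organization of the paper}

Section~\ref{sec:main} states the master bound and explains which
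starting condition it requires. Section~\ref{sec:proofs} contains the
proofs; the master bound is proved in full in
Section~\ref{sec:proof-master}. Section~\ref{sec:discussion} compares
the argument with thinning.

\section{Main results}
\label{sec:main}

We first state the concentration bound, and then show that its
hypotheses cannot be replaced by those printed in~\cite{RRJW}.

\subsection{Master Hoeffding bound}

In~\cite{RRJW}, the stated purpose of the assumption on $\pi_0$ is to
keep every $\E[f(X_n)]$ near $\mu$. The proof (Section~5.1.1 of that
paper) invokes this property for the first term of each of the $\tau$
subsequences. It thus uses the condition
\begin{equation}
\label{eq:start}
d_f(\pi_n,\pi)\le\frac{\epsilon}{2}
\qquad\text{for all }1\le n<\tau.
\end{equation}
We give the bound both with and without this condition.

\begin{thm}
\label{thm:master}
Let $\epsilon>0$, $\tau=T_f(\epsilon/2)$ and $N\ge1$.
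\begin{enumerate}
\item[(a)] If condition~\eqref{eq:start} holds, then
\begin{equation}
\label{eq:master}
\P\big[\muhat\ge\mu+\epsilon\big]\le
\exp\Big\{-\frac{\epsilon^2N}{4\tau}\Big\}.
\end{equation}
\item[(b)] For every initial distribution $\pi_0$,
\begin{equation}
\label{eq:anystart}
\P\big[\muhat\ge\mu+\epsilon\big]\le
\exp\Big\{\frac{\epsilon(\tau-1)}{\tau}-\frac{\epsilon^2N}{4\tau}\Big\}.
\end{equation}
In particular, the bound~\eqref{eq:original} holds for every $\pi_0$
as soon as $N\ge 8(\tau-1)/\epsilon$.
\end{enumerate}
\end{thm}

Part~(a) is the result that the argument of~\cite{RRJW} establishes,
with $4$ in place of $8$, and with no need for $N$ to be a multiple of
$\tau$ or even as large as $\tau$. Condition~\eqref{eq:start} holds
for a stationary start. It also holds after a burn-in of $\tau$ steps
from an arbitrary distribution $\nu$, which is the use intended
in~\cite{RRJW}, because then $\pi_n=(\nu P^n)P^\tau$ is a mixture of
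rows of $P^\tau$.

Part~(b) shows that the starting condition matters only
when~\eqref{eq:original} says very little. If the right-hand side
of~\eqref{eq:original} is at most $e^{-\epsilon}$, then
$N\ge8\tau/\epsilon$, and the inequality holds from any start. As the
case $\epsilon>1$ is trivial, this covers every instance in which the
right-hand side is at most $1/e$.

Lower tails follow on replacing $f$ by $1-f$, which changes neither
$d_f$ nor $T_f$. Hence, under~\eqref{eq:start}, the interval
$[\muhat\pm\epsilon]$ covers $\mu$ with probability at least
$1-\alpha$ once $N\ge4\tau\log(2/\alpha)/\epsilon^2$.

\subsection{Lower bounds}

The discrepancy $d_f(\pi_n,\pi)$ need not decrease in $n$, so the
printed hypothesis $d_f(\pi_0,\pi)\le\epsilon/2$ does not
imply~\eqref{eq:start}. For very short runs it does not
imply~\eqref{eq:original} either.

\begin{prop}
\label{prop:lower}
For each $\epsilon\in(0,2/5]$, there are an irreducible, aperiodic,
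reversible chain on three states, a function $f\colon[3]\to[0,1]$ and
an initial distribution $\pi_0$ such that
$d_f(\pi_0,\pi)\le\epsilon/2$ and $\tau=2$, but
\[
\P\big[\muhat\ge\mu+\epsilon\big]=1
\qquad\text{for all }2\le N\le\frac{4}{5\epsilon}.
\]
\end{prop}

The printed statement must therefore be amended, either in its
starting condition or in its range of $N$. The two parts of
Theorem~\ref{thm:master} supply the two amendments. In this example
the threshold in part~(b) is $8/\epsilon$, so its dependence on
$\epsilon$ is of the right order.

\section{Proofs of main results}
\label{sec:proofs}

We prove the two results in turn. Neither proof relies on any of the
cited work.

\subsection{Proof of Theorem~\ref{thm:master}}
\label{sec:proof-master}

We may assume that $\mu+\epsilon\le1$, since otherwise the event is
empty. Put $a:=\mu+\epsilon/2$ and $b:=\mu+3\epsilon/4$, so that
$0<a<b<1$. Write $Y_n:=f(X_n)$ and
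\[
M_n:=\exp\Big\{\frac{\epsilon}{\tau}\sum_{k=1}^n(Y_k-b)\Big\},
\qquad M_0:=1.
\]

\begin{lem}[Monotonicity]
\label{lem:mono}
Let $n\ge1$. If $n\ge\tau$ or $\E[Y_n]\le a$, then
$\E[M_n]\le\E[M_{n-1}]$.
\end{lem}

\noindent The lemma is proved in Section~\ref{sec:proof-mono}. On the
event $\muhat\ge\mu+\epsilon$ we have $M_N\ge e^{\epsilon^2N/(4\tau)}$,
so Markov's inequality gives
\[
\P\big[\muhat\ge\mu+\epsilon\big]\le
e^{-\epsilon^2N/(4\tau)}\,\E[M_N].
\]
Under~\eqref{eq:start}, the lemma applies to every $n$, so
$\E[M_N]\le1$, which is part~(a). In general it applies to every
$n\ge\tau$, so
$\E[M_N]\le\E[M_{\min\{N,\tau-1\}}]\le e^{\epsilon(\tau-1)/\tau}$,
which is part~(b). \qed

\subsubsection{Proof of Lemma~\ref{lem:mono}}
\label{sec:proof-mono}

Let $L$ be the value of $M_n$ when every $Y_k$ with $k>n-\tau$ is
replaced by zero. Then
\begin{equation}
\label{eq:freeze}
L\le M_n\le e^{\epsilon}L
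\qquad\text{and}\qquad
\E[Y_nL]\le a\,\E[L].
\end{equation}
The first claim holds because at most $\tau$ values are replaced, each
lying in $[0,1]$. For the second, if $n\ge\tau$, then $L$ is determined
by $X_0,\ldots,X_{n-\tau}$, and given these variables $Y_n$ has mean
$(P^\tau f)(X_{n-\tau})\le a$. If $n<\tau$, then $L$ is constant and
$\E[Y_n]\le a$ by hypothesis.

Since $1-e^{-x}\le x$ for all real $x$, we have
$M_n-M_{n-1}\le\frac{\epsilon}{\tau}(Y_n-b)M_n$.
By~\eqref{eq:freeze},
\begin{align*}
\E\big[(Y_n-b)M_n\big]
&=(1-b)\,\E[Y_nM_n]-b\,\E\big[(1-Y_n)M_n\big]\\
&\le\big\{e^{\epsilon}a(1-b)-b(1-a)\big\}\,\E[L].
\end{align*}
The expression in braces is at most zero, because
\[
\log\frac{b(1-a)}{a(1-b)}
=\int_a^b\frac{\mathrm{d}x}{x(1-x)}\ge4(b-a)=\epsilon.
\]
Hence $\E[M_n]\le\E[M_{n-1}]$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\eta:=\epsilon/4$, start the chain at $X_0=3$, and take
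\[
P=\begin{pmatrix}
1-\eta&\eta&0\\
1-\eta&0&\eta\\
0&1&0
\end{pmatrix},
\qquad
f=\begin{pmatrix}0\\1\\0\end{pmatrix}.
\]
The chain is irreducible and aperiodic, and it satisfies detailed
balance with respect to $\pi=(1-\eta,\,\eta,\,\eta^2)/(1+\eta^2)$.
Thus $d_f(\pi_0,\pi)=\mu\le\epsilon/4$.

We have $(Pf)(3)-\mu=1-\mu>\epsilon/2$. On the other hand, $\mu$ and
the entries $\eta-\eta^2$, $2\eta-\eta^2$ and $0$ of $P^2f$ all lie in
$[0,\epsilon/2]$. It follows that $\tau=2$. Finally, $f(X_1)=1$ with
probability one, so for $N\le4/(5\epsilon)$ we have
$\muhat\ge1/N\ge5\epsilon/4\ge\mu+\epsilon$ almost surely. \qed

\section{Discussion}
\label{sec:discussion}

A proof by thinning has two layers: a concentration inequality for
martingales, which rests on Hoeffding's lemma, and a reduction of the
chain to $\tau$ martingales. Lemma~\ref{lem:mono} replaces both layers
by one comparison, and of the original steps only the final use of
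Markov's inequality remains. The comparison says that weights varying
by a factor of at most $e^\epsilon$ can raise the mean of a
$[0,1]$-valued variable by at most $\epsilon/4$. It is no harder for
general $\tau$ than for independent samples. Because the trajectory is
never divided, there are no subsequences of unequal length to account
for, and an arbitrary start costs one extra line.

We do not claim that the constant $4$ is optimal. When $\tau$ divides
$N$ and~\eqref{eq:start} holds, thinning combined with the sharp form
of Hoeffding's lemma gives the constant $2$. What the present argument
offers is a shorter and more elementary route to the bound
of~\cite{RRJW}.

Finally, the chain enters the proof only through the second inequality
in~\eqref{eq:freeze}. The bound~\eqref{eq:master} therefore holds,
with the same proof, for the average of any $[0,1]$-valued sequence
$(Y_n)$ adapted to a filtration $(\mathcal F_n)$ and satisfying
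$\E[Y_n\mid\mathcal F_{n-\tau}]\le\mu+\epsilon/2$ for all $n\ge1$,
where $\mu\in[0,1]$ and $\mathcal F_k$ is trivial for $k<0$. This is a
condition of the kind used in~\cite{ACN}, and it covers non-reversible
chains on general state spaces.

\begin{thebibliography}{99}

\bibitem{ACN}
B.~Ab\'el\`es, E.~Clerico and G.~Neu.
Generalization bounds for mixing processes via delayed online-to-PAC
conversions. arXiv:2406.12600, 2024.

\bibitem{CLLM}
K.-M.~Chung, H.~Lam, Z.~Liu and M.~Mitzenmacher.
Chernoff--Hoeffding bounds for Markov chains: generalized and
simplified. In \emph{Symposium on Theoretical Aspects of Computer
Science}, 2012. arXiv:1201.0559.

\bibitem{DAJJ}
J.~C.~Duchi, A.~Agarwal, M.~Johansson and M.~I.~Jordan.
Ergodic mirror descent.
\emph{SIAM Journal on Optimization}, 22(4):1549--1578, 2012.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
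\emph{Journal of the American Statistical Association},
58(301):13--30, 1963.

\bibitem{Janson90}
S.~Janson.
Poisson approximation for large deviations.
\emph{Random Structures \& Algorithms}, 1(2):221--229, 1990.

\bibitem{Janson04}
S.~Janson.
Large deviations for sums of partly dependent random variables.
\emph{Random Structures \& Algorithms}, 24(3):234--248, 2004.

\bibitem{Kachaiev}
O.~Kachaiev.
A short operator proof of Hoeffding inequalities for Markov chains.
arXiv:2609.23098, 2026.

\bibitem{RRJW}
M.~Rabinovich, A.~Ramdas, M.~I.~Jordan and M.~J.~Wainwright.
Function-specific mixing times and concentration away from
equilibrium. arXiv:1605.02077, 2016.

\bibitem{Rao}
S.~Rao.
A Hoeffding inequality for Markov chains.
\emph{Electronic Communications in Probability}, 24:1--11, 2019.

\bibitem{SSV}
M.~Saks, A.~Srinivasan and R.~Valieva.
Concentration from product moments via an additional element of
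randomness. arXiv:2608.04125, 2026.

\bibitem{SY}
R.~Srikant and L.~Ying.
Finite-time error bounds for linear stochastic approximation and TD
learning. In \emph{Conference on Learning Theory}, 2019.

\end{thebibliography}

\end{document}
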